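\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\nm}[1]{\|#1\|_{M^{-1}}}

\begin{document}
\title{Near-Optimal Regret for Online Influence Maximization\\ with a Separate Corruption Budget at Every Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online influence maximization with $d$-dimensional linear edge probabilities when every node may distort its outgoing edges by a known total amount $C$. Cheng, Nourani-Koliji and Maghsudi stated the regret bound $\tO(dBE^*\sqrt T+dBE^*E^cC)$ for this problem, where $B$ is the largest reach of a node and $E^*,E^c$ are edge counts. We give an oracle-efficient algorithm with regret $\tO(\sqrt{dBNT}+dBEC)$, plus a start-up term of at most $\tO(dEN)$. Here $N$ and $E\le E^*$ bound the numbers of nodes and edges that one seed set can reach. A lower bound shows that both main terms are optimal up to logarithmic factors at long horizons, for every number of seeds. The algorithm gives random signs to batches of observations, so that corruption acts like noise, and it seeds a few extra nodes to recover observations that corrupted nodes could suppress.
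\end{abstract}

\section{Introduction}\label{sec:intro}
A firm that advertises through a social network pays a few users, the seeds, and relies on them to pass its message on. Influence maximization (IM) asks which seeds reach the most users \cite{kempe}. In the independent cascade (IC) model, each edge passes the message with its own probability. These probabilities are rarely known. In online influence maximization (OIM), they are learned from the cascades of repeated campaigns \cite{chen,wen}.

Some users may behave differently for a while, for instance by overselling a product or by holding it back. Cheng, Nourani-Koliji and Maghsudi \cite{cheng} model this by giving each node a corruption budget $C$. For their algorithm CW-IMLinUCB, they state the regret bound
\begin{equation}\label{eq:old}
O\big(dBE^*\sqrt T\log(nT)+dBE^*E^cC\log(nT)\big).
\end{equation}
On a strongly connected network with $n$ nodes and $m$ edges, this is $\tO(dnm\sqrt T+dnm^2C)$.

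Three features make sharp bounds difficult. First, the total corruption can be $mC$, and regression spreads it to every edge. Second, a corrupted node also controls which other edges are observed. Third, an approximation oracle cannot list the near-optimal seed sets, so the usual elimination argument for a $\sqrt{dT}$ rate is unavailable. Our contributions are as follows.
\begin{itemize}
\item We propose the algorithm KO-IM. It estimates the edge probabilities by a random knockout among its experiments, and it uses $\tO(d)$ calls to an offline oracle of constant success probability.
\item We prove the regret bound $\tO(\sqrt{dBNT}+dBEC+dE\min\{N,B\sqrt T\})$. Up to logarithms, it never exceeds \eqref{eq:old}. The leading term is smaller by a factor of at least $\sqrt{dBE^*}$, and the corruption term by a factor of at least $E^c$. On every network, the bound is at most $\tO(n\sqrt{dT}+dnm(C+1))$.
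\item We prove the lower bound $\Omega(\min\{T/d,\sqrt{dBNT}+dBEC\})$ for all algorithms.
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:alg} describes KO-IM, Section~\ref{sec:ta} states the guarantees, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}
\subsection{IM Related Work}
Reference \cite{kempe} gives the live-edge description of the IC model and a greedy approximation algorithm. References \cite{chen,wangchen} treat OIM as a combinatorial bandit with probabilistically triggered arms, and \cite{wen} introduces linear edge features. Without corruption, the analysis of Liu \emph{et al.} \cite{liu23} gives $\tO(dB\sqrt{ET})$ on general graphs. The factor $\sqrt E$ can be removed under variance-modulated smoothness conditions \cite{liu22,liu23}. Reference \cite{liu22} verifies such a condition for acyclic graphs, with a coefficient that depends on their depth. Like \cite{liu23}, we weight observations by variance bounds taken from confidence intervals. Bounding a difference in value by a divergence between trajectory laws is a familiar idea in interactive learning \cite{foster}.

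\subsection{Bandits with Corruption Related Work}
Corrupted stochastic bandits originate in \cite{lykouris}. For linear bandits with finitely many arms, Bogunovic \emph{et al.} \cite{bogunovic} obtain $\tO(\sqrt{dT}+d^{3/2}C)$ and prove an $\Omega(dC)$ lower bound, whose idea of hiding the best arm we reuse. He \emph{et al.} \cite{he} obtain $\tO(d\sqrt T+dC)$ with the weighted regression on which CW-IMLinUCB is built. The rate $\tO(\sqrt{dT}+dC)$ is reached in \cite{liu24} for stochastic rewards and in \cite{di} for adversarial rewards. Corrupted combinatorial semi-bandits are studied in \cite{xuli,wangliu}. These bounds are stated for one budget shared by all arms. Separate budgets appear in \cite{feng}, for strategic arms without linear structure.

Our knockout adapts the randomized telescoping estimator of Rhee and Glynn \cite{rhee} to an adaptive adversary. Estimating from data collected after the design is fixed follows \cite{auer}. Using an enlarged bonus to cancel the estimation error at the comparator follows the principle of \cite{zimmert,liu24}.

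\section{Problem Setup}\label{sec:problem}
\subsection{Notation}
We write $\|x\|_A=\sqrt{x^\top Ax}$. For a function $g$ on edges and an edge set $O$, let $g(O)=\sum_{e\in O}g(e)$. The symbol $\tO$ hides absolute constants and powers of $\log(2ndT\Theta)$, where $\Theta$ is defined below. For $w,\nu\ge0$ and $\mu\ge2$, let
\[
\psi_\mu(w,\nu)=\min\{w,\mu w^2/\nu\},\qquad \psi_\mu(w,0)=w .
\]
This function is nondecreasing in $w$. By considering which summand is larger, we get, for $a,a'\ge0$,
\begin{equation}\label{eq:split}
w\le\sqrt{\nu a}+a'\quad\Longrightarrow\quad\psi_\mu(w,\nu)\le4\mu a+2a' .
\end{equation}

\subsection{Influence Maximization}
The network is a known directed graph $\cG=(\cV,\cE)$ with $n$ nodes and $m\ge1$ edges. A seed set has $K$ nodes. Under $z\in[0,1]^m$, each edge $e$ is live independently with probability $z(e)$. A node is active if a live path leads to it from the seed set $S$. Let $q_u(S,z)$ be the probability that $u$ is active, and put $q_e=q_u$ for $e=(u,v)$. The spread $f(S,z)=\sum_uq_u(S,z)$ and all the $q_u$ are nondecreasing in $S$ and $z$.

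An $(\alpha,\gamma)$-approximation oracle receives a graph, its edge probabilities and $K$. On each call, with probability at least $\alpha$, it returns a seed set with at least $\gamma$ times the optimal spread.

\begin{definition}
Let $\cE(S)$ be the set of edges whose tail is reachable from $S$ in $\cG$. Let $B$ be the largest number of nodes reachable from one node, itself included. Let $E$ be a known upper bound on $|\cE(S)|$ over all seed sets, and let $N=\min\{n,KB,E\}$.
\end{definition}
A seed set reaches at most $N$ nodes outside itself, and $B\le2N$. In \cite{cheng}, $E^*$ counts the edges in the $K$ largest components and serves as a bound on $|\cE(S)|$, so we may take $E\le E^*$. The quantity $E^c$ adds up, over those components, the largest number of edges reachable from one node.

\subsection{Online Influence Maximization under Corruption}
\begin{assumption}\label{as:lin}
The uncorrupted probabilities are $p(e)=x_e^\top\theta\in[0,1]$. The features $x_e\in\mathbb R^d$ are known and satisfy $\|x_e\|\le1$. The unknown $\theta$ satisfies $\|\theta\|\le\Theta$ for a known $\Theta\ge1$.
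\end{assumption}
In round $t\le T$, the learner picks $S_t$. An adversary sees $S_t$ and the whole past, including the learner's past coin tosses, and picks $p_t\in[0,1]^m$. A cascade is drawn under $p_t$. The learner observes the state of every edge whose tail is active.
\begin{assumption}\label{as:cor}
Let $c_t(e)=p_t(e)-p(e)$. For a known $C\ge0$, every edge satisfies $\sum_t|c_t(e)|\le C$ almost surely.
\end{assumption}
The model of \cite{cheng} is the case in which $c_t(e)$ depends only on the tail of $e$. Let $S^*$ maximize $f(\cdot,p)$, and let $\nu_e=p(e)(1-p(e))$. As in \cite{cheng}, the scaled regret is
\[
R^{\alpha\gamma}(T)=Tf(S^*,p)-\frac1{\alpha\gamma}\Ex\sum_{t=1}^Tf(S_t,p).
\]
We bound the larger quantity $R^\gamma(T)$, in which $\alpha\gamma$ is replaced by $\gamma$.

\section{A Knockout Bandit Solution}\label{sec:alg}
KO-IM works in phases (Algorithm~\ref{alg}). After phase $k$ it holds an interval $I_k(e)$ for each edge, with lower endpoint $l_k(e)$ and length $w_k(e)$. In phase $k$ we write $\bar\nu_e=\max_{z\in I_{k-1}(e)}z(1-z)$.

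Let $L$ be the least odd integer above $c_0\log(2ndT\Theta)$, where $c_0$ is a large absolute constant. Let $r$ be the least power of two with $r\ge2dL$, and set
\begin{gather*}
H=1+\log_2r,\qquad \bar C=\max\{1,\lceil C\rceil\},\qquad \lambda=2+\sqrt{NT/(dB)},\\
k_0=\lceil\log_2(304L^3E\bar C)\rceil,\qquad \varepsilon=\frac1{4T(n+8LBm)},\qquad J=\lceil KL/\varepsilon^2\rceil .
\end{gather*}
For large $c_0$ we have $L\ge324H$ and $L>\log_2(1+9r\Theta^2T^2)$. Phases $k\le k_0$ are \emph{warm-up} phases, and later ones are \emph{main} phases.

\emph{Selection.} Phase $k$ first simulates $J$ live-edge graphs under $l_{k-1}$. Let $\hat q_u(S)$ and $\hat q_e(S)$ be the resulting empirical activation frequencies. Given a bonus $b:\cE\to[0,1]$, the routine $\textsc{Select}(b)$ gives node $u$ the weight $\pi_u=1+8LB\sum_{e\text{ out of }u}b(e)$ and builds an auxiliary graph. This graph contains $\cV$ and, for each sample and each $u$, a further $\lceil\pi_u/\varepsilon\rceil$ sinks. Its edges have probability one. They lead to these sinks from every node that reaches $u$ in that sample, including $u$.

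The routine calls the oracle $\lceil L/\alpha\rceil$ times on the auxiliary graph. In each answer it replaces every sink by its node $u$ and pads the set to $K$ nodes of $\cV$, which cannot lower the spread. It returns the resulting set of largest auxiliary spread.

\emph{Experiments.} An experiment $X$ consists of an edge set $F$, integer quotas $j_e\ge1$ for $e\in F$, and a list of seed sets. A \emph{run} plays the list once and records the first $j_e$ observed states of each $e\in F$. The quota is \emph{missed} if there are fewer. Each phase has a base seed set $S^0$. Let $S^0[v]$ be $S^0$ if $v\in S^0$, and otherwise $S^0$ with one seed replaced by $v$. There are two kinds of experiments.
\begin{itemize}
\item $\textsc{Probe}(e,\tau)$, for $e=(u,v)$, has $F=\{e\}$ and $j_e=\tau$. It plays $S^0[u]$ for $\tau$ rounds.
\item $\textsc{Cascade}(S,\tau)$ has $F=\cE(S)$ and $j_e=1+\lfloor\tau\hat q_e(S)\rfloor$. It plays $S$ for $L\tau$ rounds. Then, for every $(u,v)\in F$, it plays $S^0[v]$ for $\bar C$ \emph{repair rounds}.
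\end{itemize}
The variance proxies of $X$, and its novelty with respect to a matrix $M$, are
\begin{equation}\label{eq:sigma}
\sigma_e^2=\frac{\bar\nu_e}{j_e}+\frac{|F|\bar C^2}{j_e^2},\qquad \rho(X,M)=\sum_{e\in F}\frac{\nm{x_e}^2}{\sigma_e^2}.
\end{equation}
Neither depends on $S^0$. For experiment $X_i$ we write $F_i$, $j_{i,e}$ and $\sigma_{i,e}$.

\emph{Knockout.} A knockout on $X_1,\dots,X_r$ has levels $g=0,\dots,H-1$, and all experiments start alive. At level $g$, each of the $r2^{-g}$ alive experiments is run $2^g$ times. If $g<H-1$, they are then paired, and a fresh fair coin picks one member of each pair. That member retires, and its level-$g$ runs get the sign $+1$. The other stays alive, and its level-$g$ runs get the sign $-1$. The runs at the last level get the sign $+1$.

The output $Y_{i,e}$ is the signed sum of the states of $e$ recorded in runs of $X_i$, divided by $j_{i,e}$. A knockout has exactly $rH$ runs. If $g$ is the last level at which $X_i$ is run, the signs of its runs add up to $2^g-(2^g-1)=1$.

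\begin{algorithm}[!ht]
\caption{KO-IM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\cG$, $K$, the oracle, the features, $T,C,E,\Theta,\alpha$
\STATE \textbf{Initialization}: $I_0(e)=[0,1]$ for all $e$
\FOR{$k=1,2,\dots$, stopping as soon as $T$ rounds have been played}
\STATE Simulate $J$ live-edge graphs under $l_{k-1}$, and set $M\leftarrow\Theta^{-2}I$
\FOR{$i=1,\dots,r$}
\IF{$k\le k_0$}
\STATE $X_i\leftarrow$ the experiment $\textsc{Probe}(e,2^k)$, $e\in\cE$, with the largest $\rho(\cdot,M)$
\ELSE
\STATE $b_i(e)\leftarrow\psi_\lambda(\min\{1,\sqrt L\nm{x_e}\},\bar\nu_e)$ for all $e$, and $S_i\leftarrow\textsc{Select}(b_i)$
\STATE $\tau_i\leftarrow$ the least $\tau\in\{1,2,4,\dots,2^k\}$ with $\rho(\textsc{Cascade}(S_i,\tau),M)>1$, or $2^k$ if there is none
\STATE $X_i\leftarrow\textsc{Cascade}(S_i,\tau_i)$
\ENDIF
\STATE $M\leftarrow M+\sum_{e\in F_i}x_ex_e^\top/\sigma_{i,e}^2$
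\ENDFOR
\STATE $S^0\leftarrow\textsc{Select}(0)$ if $k\le k_0$, and otherwise some $S_i$ with $\tau_i=2^k$ (one exists by Lemma~\ref{lem:det})
\STATE Play $L$ knockouts. From each, compute $\hat\theta=M^{-1}\sum_i\sum_{e\in F_i}x_eY_{i,e}/\sigma_{i,e}^2$
\STATE $\hat p(e)\leftarrow$ the median of the $L$ values $x_e^\top\hat\theta$, for all $e$
\STATE $I_k(e)\leftarrow\{z\in I_{k-1}(e):|z-\hat p(e)|\le\frac12\sqrt L\nm{x_e}\}$, or $I_{k-1}(e)$ if this set is empty
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Below the last level, the adversary must corrupt a run before its sign is drawn. Corruption in different experiments therefore adds in squares. In ordinary regression it adds linearly, which can cost a further factor $\sqrt r$.
\end{remark}
\begin{remark}
A completed phase $k$ has at least $2^k$ rounds, so every phase that starts satisfies $2^k\le2T$. Hence KO-IM makes $\tO(d/\alpha)$ oracle calls, on graphs of size polynomial in $n$, $T$ and $L$. The remaining computation is polynomial in $n,d,T,L$ and $1/\alpha$.
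\end{remark}

\section{Theoretical Analysis}\label{sec:ta}
Assumptions~\ref{as:lin} and~\ref{as:cor} hold throughout. For the probability statements, we complete the last phase with uncorrupted rounds. Call phase $k$ \emph{sound} if $p(e)\in I_{k-1}(e)$ for all $e$, and $|\hat q_u(S)-q_u(S,l_{k-1})|\le\varepsilon$ for all nodes $u$ and seed sets $S$. In a sound phase,
\begin{equation}\label{eq:var}
\nu_e\le\bar\nu_e\le\nu_e+w_{k-1}(e).
\end{equation}
The first lemma shows that the adversary cannot deny the learner its planned observations.

\begin{lemma}\label{lem:quota}
In a sound phase, given the history before a run, each quota of that run is missed with probability at most $\exp(-L/8)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:quota}.\end{proof}

The second lemma shows that the $Y_{i,e}$ behave like uncorrelated unbiased estimates with variances $\tO(\sigma_{i,e}^2)$.

\begin{lemma}\label{lem:ko}
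In a sound phase, condition on the history before a knockout and fix real numbers $h_{i,e}$. There is a random variable $Z$, determined by the knockout, with $\Ex Z^2\le16H\sum_{i,e}h_{i,e}^2\sigma_{i,e}^2$, such that $Z=\sum_{i,e}h_{i,e}(Y_{i,e}-p(e))$ whenever no quota is missed.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ko}.\end{proof}

\begin{lemma}\label{lem:good}
With probability at least $1-1/(nT)$, every phase is sound, and every output $S$ of $\textsc{Select}(b)$ in phase $k$ satisfies
\begin{equation}\label{eq:select}
f(S,p)+8LB\sum_e\hat q_e(S)b(e)\ge\gamma\Big[f(S^*,l_{k-1})+8LB\sum_eq_e(S^*,l_{k-1})b(e)\Big]-\frac1T .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:good}.\end{proof}

\begin{theorem}\label{thm:up}
For every graph, horizon and $(\alpha,\gamma)$-approximation oracle, KO-IM satisfies
\[
R^{\alpha\gamma}(T)\le R^\gamma(T)\le\frac1\gamma\,\tO\Big(\sqrt{dBNT}+dBEC+dE\min\{N,B\sqrt T\}\Big).
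\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{theorem}\label{thm:low}
Let $K\ge1$, $s\ge d\ge9$ and $1\le h\le s$ be integers. There are a graph and features with $B\asymp s$, $N\asymp Ks$, $E\asymp Khs$ and $\Theta=2$ such that the following holds. For every $T\ge d$, $C\ge0$ and algorithm, some $\theta$ and some adversary force
\[
R^1(T)\ge c\min\big\{T/d,\ \sqrt{dBNT}+dBEC\big\},
\]
where $c>0$ is absolute. The adversary shifts all out-edges of a node by the same amount.
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

\begin{remark}
With an exact oracle, the two theorems match up to logarithms whenever $\sqrt{dBNT}+dBEC$ lies between $dEN$ and $T/d$. On each graph of Theorem~\ref{thm:low}, this covers all large $T$ and all $C\le T/(2d^2BE)$. The parameter $h$ moves $E$ through the whole range from order $KB$ to order $KB^2$.
\end{remark}

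\begin{remark}
Disjoint edges with $K=1$ form a Bernoulli linear bandit with $B=2$ and $N=E=1$. Theorem~\ref{thm:up} gives $\tO(\sqrt{dT}+d(C+1))$ when \emph{each arm} has budget $C$. Up to logarithms, this is the optimal rate for a single shared budget $C$ \cite{bogunovic,liu24}.
\end{remark}

\begin{remark}
We compare with \eqref{eq:old} as stated in the arXiv version of \cite{cheng}, where $1/(\alpha\gamma)$ is treated as a constant. Its proof bounds the total observed corruption by $E^cC$, which can fail when different rounds activate different nodes. If the adversary may react to $S_t$, the bound itself can fail.

To see this, take $K=1$, $\theta=(0,1)$, and disjoint edges, of which $T^3$ have feature $(1,0)$ and one has feature $(0,1)$. Let each edge be live the first time its tail is seeded, so $C=1$. While all observations equal one, all clipped upper confidence bounds of CW-IMLinUCB equal one. An exact oracle that breaks ties uniformly then picks a new edge of the first kind in every round, with probability at least $1-1/T$. The regret is at least $T-1$, although $E^*=E^c=1$. Theorem~\ref{thm:up} gives $\tO(\sqrt T)$ here.
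\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}
We determined the long-horizon minimax regret of OIM with per-node corruption, up to logarithms, in terms of $d,B,N,E,C$ and $T$ over the range of Theorem~\ref{thm:low}. The contribution is theoretical. We did not optimize constants or logarithmic factors, and we report no experiments.

Like CW-IMLinUCB, KO-IM needs an upper bound on $C$. Some such knowledge is necessary for a bound of this form against an adversary that sees the action \cite{bogunovic}. Unlike CW-IMLinUCB, it calls the oracle on auxiliary graphs. Two questions remain open. One is whether the start-up term can be removed. The other concerns graphs with $m\ll dE$, such as strongly connected ones. Our lower bound uses $m\asymp dE$, so the factor $d$ in the corruption term may be avoidable there.

\appendix
\subsection{Proof of Lemma~\ref{lem:quota}}\label{app:quota}
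A probe always meets its quota. Consider $\textsc{Cascade}(S,\tau)$. Every node reachable from $S$ is seeded in some round of the run, so quotas equal to one are always met.

We first show that, for any node set $S'$ and node $o$,
\begin{equation}\label{eq:cut}
q_o(S',p_t)\ge q_o(S',p)-\sum_{e=(u,v)\in\cE(S')}|c_t(e)|\,q_o(\{v\},p).
\end{equation}
Raise the vector $\min\{p,p_t\}$ to $p$ one coordinate at a time. Raising $e=(u,v)$ increases $q_o$ by at most $|c_t(e)|$ times the probability that $e$ is pivotal for activating $o$. A pivotal edge lies in $\cE(S')$ and requires a live path from $v$ to $o$. Such a path has probability at most $q_o(\{v\},p)$, because all intermediate vectors are at most $p$. Monotonicity now gives \eqref{eq:cut}.

Apply \eqref{eq:cut} with $S'=S$ in the first $L\tau$ rounds. In a repair round for $v$, apply it with $S'=\{v\}\subseteq S^0[v]$, noting that $\cE(\{v\})\subseteq\cE(S)$. By Assumption~\ref{as:cor}, almost surely
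\[
\sum_{t\text{ in the run}}q_o(S_t,p_t)\ge L\tau q_o(S,p)+(\bar C-C)\sum_{(u,v)\in\cE(S)}q_o(\{v\},p)\ge L\tau q_o(S,p).
\]
Let $o$ be the tail of an edge $e$ with $j_e\ge2$. Then $\tau\hat q_e(S)\ge1$ and $j_e\le2\tau\hat q_e(S)$. Soundness and $\tau\varepsilon\le1/2$ give $\tau q_o(S,p)\ge\tau\hat q_e(S)-1/2\ge j_e/4$.

Let $\xi_t$ indicate that $o$ is active in round $t$. Given the past, $S_t$ and $p_t$, the mean of $\exp(-\xi_t)$ is at most $\exp(-q_o(S_t,p_t)/2)$. Thus $\exp\sum_t(q_o(S_t,p_t)/2-\xi_t)$ has mean at most one. Markov's inequality yields
\[
\Pb\Big(\sum_t\xi_t<j_e\Big)\le\exp(j_e-Lj_e/8)\le\exp(-L/8),
\]
since $j_e\ge2$ and $L\ge16$. \qed

\subsection{Proof of Lemma~\ref{lem:ko}}\label{app:ko}
Put $a_{i,e}=h_{i,e}/j_{i,e}$, and let $y_t(e)$ be the state of $e$ in round $t$. Let $Z_{g,i}$ be the sum of $a_{i,e}(y_t(e)-p(e))$ over the pairs $(t,e)$ recorded in the level-$g$ runs of $X_i$. It is zero if $X_i$ is not alive at level $g$. Let $Z$ be the sum of the $Z_{g,i}$ with their signs. The signs of the runs of each experiment add up to one, so $Z$ has the stated value when no quota is missed.

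A pair $\{i,i'\}$ at level $g<H-1$ contributes $\pm(Z_{g,i}-Z_{g,i'})$, with a fair sign drawn after both variables are determined. These contributions are orthogonal. The last level contributes a single term. Using $(x+y)^2\le2x^2+2y^2$ twice gives
\begin{equation}\label{eq:orth}
\Ex Z^2\le4\sum_{g,i}\Ex Z_{g,i}^2 .
\end{equation}

The experiment $X_i$ is alive at level $g$ with probability $2^{-g}$. Condition on a history up to that level in which it is alive, and write $y_t(e)-p(e)=(y_t(e)-p_t(e))+c_t(e)$. The terms $c_t(e)$ contribute at most $C\sum_e|a_{i,e}|$ in absolute value. The square of this is at most $|F_i|C^2\sum_ea_{i,e}^2$.

For the other terms, reveal each cascade one edge at a time in breadth-first order. Whether a state is recorded is known before it is revealed, so these terms are martingale differences. Each edge is recorded at most $2^gj_{i,e}$ times, and $p_t(e)(1-p_t(e))\le\nu_e+|c_t(e)|$. Their sum therefore has second moment at most $\sum_ea_{i,e}^2(2^gj_{i,e}\nu_e+C)$. Removing the conditioning,
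\[
\Ex Z_{g,i}^2\le2\cdot2^{-g}\sum_ea_{i,e}^2\big(2^gj_{i,e}\nu_e+C+|F_i|C^2\big)\le4\sum_eh_{i,e}^2\sigma_{i,e}^2 .
\]
Substituting in \eqref{eq:orth} and summing over the $H$ levels proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}
Condition on a history before phase $k$ in which all intervals $I_{k-1}(e)$ contain $p(e)$. By Hoeffding's inequality, the phase fails to be sound with probability at most $2n^{K+1}\exp(-2KL)\le\exp(-L)$. Assume that it is sound.

Consider a call $\textsc{Select}(b)$ and let $\hat\Phi(S)=\sum_u\pi_u\hat q_u(S)$. The auxiliary spread of a seed set $S\subseteq\cV$ is $K+J\sum_u\lceil\pi_u/\varepsilon\rceil\hat q_u(S)$. After multiplication by $\varepsilon/J$, it lies in $[\hat\Phi(S),\hat\Phi(S)+2n\varepsilon]$. Except with probability $\exp(-L)$, some oracle call succeeds, and then the output satisfies $\hat\Phi(S)\ge\gamma\hat\Phi(S^*)-2n\varepsilon$.

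The left side of \eqref{eq:select} is at least $\hat\Phi(S)-n\varepsilon$, because $p\ge l_{k-1}$. The bracket on the right is at most $\hat\Phi(S^*)+\varepsilon(n+8LBm)$. The three errors add up to at most $1/T$, which gives \eqref{eq:select}.

Now fix an edge with feature $x$, let $M$ be the final matrix of the phase, and take $h_{i,e}=x^\top M^{-1}x_e/\sigma_{i,e}^2$. These numbers are fixed before any round of the phase is played, and $\sum h_{i,e}^2\sigma_{i,e}^2\le\nm{x}^2$. For each knockout,
\[
x^\top(\hat\theta-\theta)=\sum_{i,e}h_{i,e}(Y_{i,e}-p(e))-\Theta^{-2}x^\top M^{-1}\theta .
\]
The last term is at most $\nm x$ in absolute value, since $M\succeq\Theta^{-2}I$. By Lemma~\ref{lem:ko}, each knockout has $|Z|>8\sqrt H\nm x$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, this happens in half or more of the knockouts with probability at most $\exp(-L/8)$. Outside that event, and if no quota is missed, the median has error at most $9\sqrt H\nm x\le\frac12\sqrt L\nm x$. The new interval then contains the true probability.

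With Lemma~\ref{lem:quota}, the failure probability of the phase is at most $(r+1)\exp(-L)+m(LrH+1)\exp(-L/8)$. For large $c_0$ this is at most $1/(nT^2)$. There are at most $T$ phases. \qed

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}
We begin with two auxiliary lemmas. The first is the usual determinant argument \cite{abbasi}.

\begin{lemma}\label{lem:det}
In every phase, fewer than $r/2$ experiments have novelty above one when they are added.
\end{lemma}
\begin{proof}
Such an experiment at least doubles $\det M$, because $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Quotas are at most $2^k+1\le3T$, so by \eqref{eq:sigma} an experiment adds at most $9T^2$ to $\operatorname{tr}M$. Over the phase, $\det M$ grows by a factor of at most $(1+9r\Theta^2T^2)^d<2^{dL}\le2^{r/2}$.
\end{proof}

A \emph{query procedure} reveals the states of distinct edges, choosing the next edge, or stopping, as a function of the earlier answers. Its transcript is the list of queries and answers, and $O$ denotes the set of queried edges.

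\begin{lemma}\label{lem:tv}
Let $z\in[0,1]^m$ satisfy $|z(e)-p(e)|\le w(e)$ for all $e$, and let $\mu\ge2$. For any query procedure, the total variation distance between its transcript laws under $p$ and $z$ is at most $1/\mu+\Ex_p\sum_{e\in O}\psi_\mu(w(e),\nu_e)$.
\end{lemma}
\begin{proof}
Let $Q=\{e:0<\mu w(e)\le\nu_e\}$. Obtain $z^1$ from $p$ by using $z$ on $Q$, and $z^2$ from $p$ by using $z$ off $Q$. If $\Lambda_1,\Lambda_2$ are their transcript likelihood ratios with respect to $p$, then that of $z$ is $\Lambda_1\Lambda_2$. The distance is
\[
\Ex_p(1-\Lambda_1\Lambda_2)_+\le\Ex_p(1-\Lambda_1)_++\Ex_p(1-\Lambda_2)_+ ,
\]
and the two terms on the right are the distances for $z^1$ and $z^2$.

On $Q$ we have $z(e)(1-z(e))\ge\nu_e/2$, so the Bernoulli divergence $\mathrm{kl}(p(e),z(e))$ is at most $2w(e)^2/\nu_e$. Let $A=\Ex_p\sum_{e\in O\cap Q}w(e)^2/\nu_e$. By the chain rule and Pinsker's inequality, the first term is at most $\sqrt A\le1/\mu+\mu A$.

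For the second term, couple $p$ and $z^2$ by one uniform variable per edge. The event $e\in O$ is independent of the variable of $e$. So the transcripts differ with probability at most $\Ex_p\,w(O\setminus Q)$. Adding the two bounds proves the lemma.
\end{proof}

From now on we fix an outcome in the event of Lemma~\ref{lem:good}. Its complement contributes at most one to the regret. Let $k_1$ be the last phase that starts, and let $T_k$ be the number of rounds played in phase $k$. We only use the intervals $I_k$ with $k<k_1$, which contain the true probabilities. Expectations below refer to an auxiliary cascade from $S^*$.

For each node $v\notin S^*$ reachable from $S^*$, consider breadth-first exploration from $S^*$, restricted to edges whose head can reach $v$ in $\cG$. This query procedure determines whether $v$ is active. Let $O_v\subseteq\cE(S^*)$ be its set of queries, and let $\delta_{k,v}$ be the total variation distance between its transcript laws under $p$ and $l_k$. Put $D_k=\sum_v\delta_{k,v}$, a sum of at most $N$ terms. An edge is queried only if its tail is active, and for at most $B$ nodes $v$. Hence, for all $z$ and all $g\ge0$,
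\begin{equation}\label{eq:targets}
f(S^*,p)-f(S^*,l_k)\le D_k,\qquad \sum_v\Ex_z\,g(O_v)\le B\sum_eq_e(S^*,z)g(e).
\end{equation}

\begin{lemma}\label{lem:warm}
For $0\le k\le k_0$ we have $D_k=\tO(\sqrt{NBE/2^k}+BE\bar C/2^k)$. For $k\ge k_0$,
\begin{equation}\label{eq:global}
\sum_{e\in\cE(S^*)}\psi_{8L}(w_k(e),\nu_e)\le\frac1{8L}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $e$, and put $a=\sqrt{L\nu_e/2^k}$ and $a'=L\bar C/2^k$. We show by induction that $w_k(e)\le a+3a'$ for $k\le k_0$. This is clear for $k=0$.

Let $k\ge1$. By Lemma~\ref{lem:det}, at some step of phase $k$ all probes have novelty at most one. This remains true as $M$ grows. With \eqref{eq:var} and the inductive bound $w_{k-1}(e)\le\sqrt2a+6a'$, we get
\[
w_k(e)^2\le L\Big(\frac{\nu_e+w_{k-1}(e)}{2^k}+\frac{\bar C^2}{4^k}\Big)\le a^2+a'(\sqrt2a+6a')+a'^2\le(a+3a')^2 .
\]
By \eqref{eq:split}, for every $\mu\ge2$,
\begin{equation}\label{eq:warm}
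\sum_{e\in\cE(S^*)}\psi_\mu(w_k(e),\nu_e)\le EL(4\mu+6\bar C)/2^k .
\end{equation}
Lemma~\ref{lem:tv} and \eqref{eq:targets} give $D_k\le N/\mu+BEL(4\mu+6\bar C)/2^k$. The choice $\mu=2+\sqrt{N2^k/(BE)}$ proves the first claim. Taking $\mu=8L$ in \eqref{eq:warm} gives \eqref{eq:global} for $k=k_0$, and the intervals are nested.
\end{proof}

In a main phase $k$, let $M$ be the final matrix, and define
\[
\omega_e=\min\{1,\sqrt L\nm{x_e}\},\qquad b(e)=\psi_\lambda(\omega_e,\bar\nu_e),\qquad W_k=B\sum_eq_e(S^*,l_{k-1})b(e).
\]
Then $b\le b_i$ for all $i$, and $w_k(e)\le\omega_e$ if $k<k_1$. The next lemma bounds the error left at $S^*$ after a phase by the bonus that $S^*$ carried during it.

\begin{lemma}\label{lem:rec}
For $k_0<k<k_1$ we have $D_k\le3N/\lambda+4W_k+D_{k-1}/(2L)$.
\end{lemma}
\begin{proof}
Let $\kappa=1/(4L)$ and $\beta(e)=\psi_\lambda(w_k(e),\nu_e)$. We first show that
\begin{equation}\label{eq:beta}
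\beta(O)\le2b(O)+1/\lambda\qquad\text{for all }O\subseteq\cE(S^*).
\end{equation}
If $w_{k-1}(e)\le\nu_e$, then $\bar\nu_e\le2\nu_e$ by \eqref{eq:var}, so $\beta(e)\le2b(e)$. Otherwise $\bar\nu_e\le2w_{k-1}(e)$, and the inequality of arithmetic and geometric means gives
\[
\beta(e)\le\omega_e\le b(e)+\bar\nu_e/(4\lambda)\le b(e)+w_{k-1}(e)/\lambda .
\]
Edges of the second kind satisfy $w_{k-1}(e)=\psi_{8L}(w_{k-1}(e),\nu_e)$. By \eqref{eq:global}, their lengths add up to at most one over $\cE(S^*)$. This proves \eqref{eq:beta}.

Fix $v$. Interrupt its exploration just before the first query that would raise the sum of $\beta$ over the queried edges above $\kappa$. By Lemma~\ref{lem:tv}, the laws of the interrupted transcript under $p$ and $l_k$ are at distance at most $1/\lambda+\Ex_p\min\{\kappa,\beta(O_v)\}$.

An interruption occurs exactly when $\beta(O_v)>\kappa$. The rest of the exploration is then a query procedure on unqueried edges of $\cE(S^*)$. By \eqref{eq:global} and Lemma~\ref{lem:tv} with $\mu=8L$, its two laws are at distance at most $\kappa$. Apply the triangle inequality through the law that uses $p$ before the interruption and $l_k$ after it. This gives
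\begin{align*}
\delta_{k,v}&\le1/\lambda+\Ex_p\min\{\kappa,\beta(O_v)\}+\kappa\,\Pb_p(\beta(O_v)>\kappa)\\
&\le1/\lambda+2\Ex_p\min\{\kappa,\beta(O_v)\}\\
&\le3/\lambda+2\Ex_p\min\{\kappa,2b(O_v)\}\\
&\le3/\lambda+4\Ex_{l_{k-1}}b(O_v)+2\kappa\,\delta_{k-1,v}.
\end{align*}
The third line uses \eqref{eq:beta}. The last changes the measure for a function of the transcript with values in $[0,\kappa]$. Sum over $v$ and use \eqref{eq:targets}.
\end{proof}

We now add up the scaled gaps $\Delta(S)=f(S^*,p)-f(S,p)/\gamma$. The term $1/T$ in \eqref{eq:select} contributes at most $1/\gamma$ over all rounds, and we omit it below.

\emph{Warm-up phases.} Replacing one seed lowers the spread by at most $B$. By \eqref{eq:select} with $b=0$ and \eqref{eq:targets}, each round of a warm-up phase $k$ has gap at most $D_{k-1}+B/\gamma$.

For $k\le k_0+1$, we have $T_k=\tO(d2^k)$ and $T_k\le T$, hence also $T_k=\tO(\sqrt{d2^kT})$. Moreover, $2^k=\tO(E\bar C)$. Lemma~\ref{lem:warm} gives
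\begin{align}
T_k(D_{k-1}+B)&=\tO\Big(\min\big\{dE\sqrt{NB\bar C},\sqrt{dNBET}\big\}+dBE\bar C\Big)\notag\\
&=\tO\big(dE\min\{N,B\sqrt T\}+dBE\bar C\big).\label{eq:warmreg}
\end{align}
The second line uses $\sqrt{NB\bar C}\le N+B\bar C$ and $N\le E$.

\emph{Main phases.} Suppose $k_1>k_0$. We claim that every step $i$ of a main phase satisfies
\begin{equation}\label{eq:bonus}
\tau_i\sum_e\hat q_e(S_i)b_i(e)\le8L(\lambda+E\bar C).
\end{equation}
Only edges of $\cE(S_i)$ contribute, so for $\tau_i=1$ the sum is at most $E$. Otherwise, let $j_e$ and $\sigma_e$ belong to $\textsc{Cascade}(S_i,\tau_i/2)$, let $M$ be the matrix before step $i$, and put $a_e=\nm{x_e}/\sigma_e$. The choice of $\tau_i$ gives $\sum_ea_e^2\le1$, and so $\sum_ea_e\le\sqrt E$. Since $\sigma_e\le\sqrt{\bar\nu_e/j_e}+\sqrt E\bar C/j_e$, \eqref{eq:split} yields
\[
b_i(e)\le\big(4\lambda La_e^2+2\sqrt{LE}\,\bar Ca_e\big)/j_e .
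\]
Multiplying by $\tau_i\hat q_e(S_i)\le2j_e$ and summing proves \eqref{eq:bonus}.

By \eqref{eq:select}, \eqref{eq:targets}, \eqref{eq:bonus} and $b_i\ge b$,
\[
\Delta(S_i)\le D_{k-1}-8LW_k+\frac{64L^2B(\lambda+E\bar C)}{\gamma\tau_i}.
\]
A repair round satisfies the same bound with $2^k$ in place of $\tau_i$ and with $B/\gamma$ added. A run of $X_i$ has $L\tau_i$ rounds of $S_i$ and at most $E\bar C\le2^k$ repair rounds, and a phase has at most $LrH=\tO(d)$ runs. The gaps in phase $k$ therefore add up to at most
\begin{equation}\label{eq:mainreg}
T_k(D_{k-1}-8LW_k)+\tO\big(dB(\lambda+E\bar C)\big)/\gamma .
\end{equation}
This also holds for an unfinished phase.

By Lemma~\ref{lem:det}, at least $r/2$ experiments have $\tau_i=2^k$. Counting only level zero, a completed main phase has $T_k\ge L^2r2^k/2$. Also $T_{k+1}\le LrH(L+1)2^{k+1}$. Hence $T_{k+1}\le8HT_k\le LT_k$ for $k_0<k<k_1$.

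Let $\Sigma=\sum_{k=k_0+1}^{k_1}T_kD_{k-1}$. Applying Lemma~\ref{lem:rec} to all terms but the first gives
\[
\Sigma\le T_{k_0+1}D_{k_0}+\frac{3NT}\lambda+4L\sum_{k=k_0+1}^{k_1}T_kW_k+\frac\Sigma2 .
\]
Rearranging,
\begin{equation}\label{eq:cancel}
\sum_{k=k_0+1}^{k_1}T_k(D_{k-1}-8LW_k)\le2T_{k_0+1}D_{k_0}+\frac{6NT}\lambda .
\end{equation}

There are at most $1+\log_2T$ phases. Combining \eqref{eq:warmreg}, \eqref{eq:mainreg} and \eqref{eq:cancel},
\[
\gamma R^\gamma(T)\le\tO\big(NT/\lambda+dB\lambda+dBE\bar C+dE\min\{N,B\sqrt T\}\big).
\]
The theorem follows from the choice of $\lambda$, from $\bar C\le C+1$, and from $B\le2\min\{N,B\sqrt T\}$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
\emph{The instances.} Let $d'=d-1\ge8$. Start with $Ks$ sinks indexed by $\mathbb Z_{Ks}$. For each class $a\in\{1,\dots,d'\}$ and each $i\in\{1,\dots,K\}$, add a root, $h$ relay nodes and a directed cycle on $s$ new nodes. The root has edges to its relays and to the arc of sinks $a+is+1,\dots,a+is+s$. These edges and the cycle edges have the $d$th unit vector as their feature, and $\theta_d=1$. Each relay has an edge to every node of its cycle, whose feature is the $a$th unit vector. Then $B=1+h+2s$, we may take $E=K(h+hs+2s)$, and $N\asymp Ks$.

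Let $p_0=1/(2hs)$ and $p_1=(1+\eta)p_0$, where $0\le\eta\le6/(d'Ks)$. In the null instance, $\theta_a=p_0$ for all classes and there is no corruption. Instance $a$ raises $\theta_a$ to $p_1$. In all cases $\|\theta\|\le2$. Put $\Delta=Ks\eta/6\le1/d'$.

\emph{The gaps.} Call a seed set \emph{pure} if it consists of the $K$ roots of one class. These roots reach disjoint sets. In instance $a$, let $\phi$ be the spread of one root of class $a$, so that its pure set has spread $K\phi$.

A root activates its cycle with probability $1-(1-z)^{hs}$, where $z$ is the probability of its class. The derivative of this function is at least $hs/3$ for $z\le1/(hs)$. Every other pure set therefore has gap at least $Ks(hs/3)(p_1-p_0)=\Delta$.

Every root has spread at most $\phi$, and every other node has spread at most $1+s\le\phi-1$. If $K$ roots have disjoint arcs, then the arcs tile $\mathbb Z_{Ks}$. Their starting points then agree modulo $s$, so the roots belong to one class. Thus an impure set contains a non-root or covers some sink twice. In both cases its spread is at most $K\phi-1$, so its gap is at least $1\ge d'\Delta$.

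Let $U_a(t)$ count the rounds up to $t$ in which the seed set is impure or is the pure set of class $a$. Only these rounds reveal relay edges of class $a$, and each reveals at most $Khs$ of them. In instance $a$, the gaps up to round $t$ add up to at least $\Delta\sum_{a'\ne a}U_{a'}(t)$.

Let $\tau$ be the first round with $\sum_aU_a(\tau)\ge T$. Each round raises this sum by at least one and at most $d'$, so $\tau\le T$ and $\sum_aU_a(\tau)\le2T$. Choose $a$ with $\Ex_0U_a(\tau)\le2T/d'$ under the null instance. The event $A=\{U_a(\tau)\le4T/d'\}$ has null probability at least $1/2$. Since $d'\ge8$, the regret in instance $a$ satisfies
\begin{equation}\label{eq:lb}
R^1(T)\ge\Pb_a(A)\,\Delta T/2 .
\end{equation}

\emph{The statistical term.} Use no corruption, and take $\eta=\min\{6/(d'Ks),\sqrt{d'/(16KT)}\}$. We have $\mathrm{kl}(p_0,p_1)\le\eta^2/(hs)$. By the chain rule, the divergence from the null instance to instance $a$ for the history up to $\tau$ is at most $(2T/d')K\eta^2\le1/8$. Pinsker's inequality gives $\Pb_a(A)\ge1/4$. By \eqref{eq:lb},
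\[
R^1(T)\ge\tfrac18\min\big\{T/d',\ s\sqrt{Kd'T}/24\big\}.
\]

\emph{The corruption term.} Take $\eta=\min\{6/(d'Ks),Cd'hs/(2T)\}$. In the first $\lfloor4T/d'\rfloor$ rounds counted by $U_a$, every relay of class $a$ lowers its out-edges from $p_1$ to $p_0$. Each relay spends at most $(4T/d')\eta p_0\le C$. Every history up to $\tau$ that lies in $A$ now has the same probability as under the null instance, so $\Pb_a(A)\ge1/2$. By \eqref{eq:lb},
\[
R^1(T)\ge\tfrac14\min\big\{T/d',\ d'Khs^2C/12\big\}.
\]
Finally, $s\sqrt{Kd'T}\asymp\sqrt{dBNT}$ and $d'Khs^2\asymp dBE$. The larger of the two bounds proves the theorem. \qed

\end{document}
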